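\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[small]{titlesec}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\iT}{^{-\mathsf T}}
\newcommand{\xp}{x_\perp}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\seeproof}[1]{\noindent\textit{Proof.} See Appendix~\ref{#1}.\medskip}

\begin{document}
\title{\large\bf The Least Number of Integrators Needed to Realize an\\ Orbitally Stabilizing Feedback as a Sliding Mode}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}---A smooth feedback that exponentially stabilizes a periodic orbit of a system with $n$ states and $m$ inputs can be protected from matched disturbances by making it the equivalent control of a sliding mode. Integral sliding mode control does this with $m$ integrators. The Floquet-based design of S{\ae}tre et al.\ uses none, but is not always available. We determine the least number of integrators among local designs of relative degree one whose controller state has the period of the orbit. If the transverse input matrix has rank $m$ almost everywhere, this number is given by a formula involving the invariant subspaces of the monodromy matrix. If, in addition, the transverse linearization is controllable on every interval, then two integrators suffice for an open and dense set of stabilizing gains, and one suffices when $n$ is even or $m$ is odd. The nonlinear feedback is then reproduced exactly on the sliding manifold. For every such plant with $m\le n-2$, the bound is attained on a nonempty open set of gains, and some LQR gain with periodic weights requires all $m$ integrators.

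\section{Introduction}
An \emph{orbitally stabilizing feedback} makes a prescribed periodic motion an attracting limit cycle, without reference to a clock. Such feedbacks are commonly obtained by solving a periodic linear-quadratic regulator (LQR) problem for a transverse linearization; see, e.g., references \cite{BH,SPC,MMC}. Their performance depends on the accuracy of the model. One remedy is to add a sliding mode \cite{Utkin} whose equivalent control consists of the nominal feedback and a term cancelling all matched perturbations.

Two designs of this kind are known. Integral sliding mode control \cite{MD,US,CF} adds one integrator for each input, and retains all modes of the nominal closed loop. S{\ae}tre, Shiriaev, Freidovich, Gusev and Fridman \cite{SSFGF}, developing an idea from \cite{FG}, add no integrators. Their sliding manifold is tangent to an invariant subspace of the monodromy matrix, much as in the eigenvector design of \cite{AU} for time-invariant systems. It removes as many modes as there are inputs.

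The second design needs an invariant subspace which is complementary to the input directions at every point of the orbit, and it is pointed out in \cite{SSFGF} that there may be none. In the example of that paper, one of three candidates passes the test, and it is the slowest one. The same difficulty appears in later work. A nonvanishing condition of this type is assumed in \cite{Surov}, while in the experiment of \cite{SF} the corresponding coefficient vanishes twice per period.

This suggests a question: \emph{How many integrators does a given nominal feedback actually require?} We answer it under a mild rank condition. For a mechanical system with at least two degrees of freedom, whose transverse linearization is controllable on every interval, the outcome is as follows. A single integrator suffices for generic gains, however many inputs there are. It cannot be dispensed with on a nonempty open set of gains. For certain exceptional gains, no design uses fewer integrators than integral sliding mode control. We are not aware of earlier results on the orders between the two known designs.

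\paragraph{Notation.}
Smooth means $\mathcal C^\infty$, and periodic means $T$-periodic. Spaces of smooth periodic functions carry the $\mathcal C^\infty$ topology. We write $X\succ0$ if $X$ is symmetric positive definite, $X^\dagger$ for the pseudoinverse, and $GL^+_N$ for the real $N\times N$ matrices with positive determinant. The Jacobian of $h$ is $Dh$, and $L_Fh=Dh\,F$. Partial Jacobians are indicated by subscripts.

\section{Problem Formulation and Outline of the Solution}
\subsection{Problem formulation}
We study the system
\begin{equation}\label{eq:plant}
 \dot x=f(x)+g(x)\big(u+\Delta(x,t)\big),\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
where $f,g$ are smooth, $\rank g=m$, and $\Delta$ is measurable with $\|\Delta\|\le\Delta_M$. Let $x_\star$ be a nonconstant solution of $\dot x=f(x)$ with minimal period $T$ and orbit $\eta_\star$. The \emph{nominal feedback} $k$ is smooth, vanishes on $\eta_\star$, and makes $\eta_\star$ exponentially stable for the vector field $F:=f+gk$.

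We allow the controller to have a state $z\in\R^r$, that is, $r$ integrators.

\begin{definition}\label{def:real}
A \emph{sliding realization of $k$ of order $r$} consists of a $\mathcal C^1$ system $\dot z=a(x,z)$, a periodic solution $z_\star$ of it for $x=x_\star$, and a $\mathcal C^2$ switching function $\sigma(x,z)\in\R^m$ vanishing on $\hat\eta:=\{(x_\star(t),z_\star(t))\}$. The maps $a,\sigma$ are defined near $\hat\eta$ and satisfy the following conditions.
\begin{enumerate}
\item[(i)] The matrix $\sigma_xg$ is nonsingular on $\hat\eta$. The equivalent control on $\Sigma:=\{\sigma=0\}$ is thus
\[
 u_{eq}=\hat k-\Delta,\qquad \hat k:=-(\sigma_xg)^{-1}(\sigma_xf+\sigma_za).
\]
\item[(ii)] The restrictions of $\hat k$ and $k$ to $\Sigma$ have the same derivative at each point of $\hat\eta$.
\item[(iii)] The orbit $\hat\eta$ is exponentially stable for the system $\dot x=f+g\hat k$, $\dot z=a$ on $\Sigma$.
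\end{enumerate}
The realization is \emph{exact} if $\hat k=k$ on $\Sigma$ near $\hat\eta$.
\end{definition}

Note that $\hat k=0$ on $\hat\eta$. For $r=0$, the definition describes the relative degree one solutions of Problem~1 in \cite{SSFGF}.

\begin{problem}\label{prob}
Find the least order of a sliding realization of $k$, and construct a realization of that order.
\end{problem}

Put $N:=n-1$. Choose smooth coordinates $(s,\xp)\in(\R/T\mathbb Z)\times\R^N$ near $\eta_\star$ in which $x_\star(t)=(t,0)$. Then $L_f\xp=A(s)\xp+O(\|\xp\|^2)$ and $k=K(s)\xp+O(\|\xp\|^2)$. The transverse linearization is
\begin{equation}\label{eq:tl}
 \dot y=A(t)y+B(t)u,\qquad B(t):=D\xp(x_\star(t))\,g(x_\star(t)).
\end{equation}
Let $\Psi(t)$, with $\Psi(0)=I$, be the transition matrix of $A^{cl}:=A+BK$, and let $M:=\Psi(T)$. The eigenvalues of $M$, called \emph{multipliers}, lie in the open unit disc. Conversely, every smooth periodic gain with this property comes from a nominal feedback, namely $k=K(s)\xp$. We call such gains \emph{stabilizing}.

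Two assumptions on the plant will be used.
\begin{itemize}
\item[(A1)] $\rank B(t)=m$ for almost every $t$.
\item[(A2)] The system \eqref{eq:tl} is controllable on every interval of positive length.
\end{itemize}
The kernel of $D\xp$ on the orbit is spanned by $f$. Hence $\rank B(t)=m-1$ if $f\in\im g$ at $x_\star(t)$, and $\rank B(t)=m$ otherwise.

\begin{remark}
Call \eqref{eq:plant} \emph{mechanical} if $x=(q,\dot q)$ and the input enters only the equation for $\ddot q$. Then $f\in\im g$ requires $\dot q_\star=0$. Such instants are isolated because $\dot x_\star\ne0$, so (A1) always holds. When $A$ and $B$ are real analytic, (A2) is the usual assumption of controllability over one period.
\end{remark}

\subsection{Outline of the solution}
We proceed in three steps.
\begin{itemize}
\item[\bf 1)] \emph{A formula for the least order.} Some components of $\sigma$ come from an invariant subspace of $M\T$, and integrators supply the rest. We show that no design does better (Section~\ref{sec:formula}).
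\item[\bf 2)] \emph{Generic gains.} A static design needs an $m\times m$ matrix to have full rank along the orbit. With one integrator, an $m\times(m-1)$ matrix takes its place. Such matrices lose rank in codimension two, and a generic curve avoids a set of codimension two \cite{Hirsch}. We show that this general position can be reached by changing only the gain, or only the LQR state weight (Section~\ref{sec:generic}).
\item[\bf 3)] \emph{Lower bounds.} We prescribe the transition matrix of an LQR loop at finitely many instants, so as to make the rank conditions fail (Section~\ref{sec:sharp}).
\end{itemize}
Section~\ref{sec:case} contains an example. The proofs are collected in Appendix~\ref{app}.

\section{Sliding Manifold Design of Least Order}\label{sec:formula}
\subsection{Preliminaries: Admissible subspaces}
A real subspace $W\subseteq\R^N$ will be called \emph{invariant} if $M\T W=W$. The family
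\[
 W(t):=\Psi(t)\iT W
\]
is then periodic, and is a vector bundle over the circle $\R/T\mathbb Z$. Put $\omega(W):=1$ if $\det(M\T|_W)<0$, and $\omega(W):=0$ otherwise, including for $W=\{0\}$. The bundle is orientable exactly when $\omega(W)=0$.

Recall that a vector bundle over a circle has a periodic basis if and only if it is orientable. A direct sum of two such bundles is orientable if and only if both summands are orientable or neither is.

\begin{definition}
An invariant subspace $W$ is \emph{admissible} if $B(t)\T$ is injective on $W(t)$ for all $t$.
\end{definition}

An admissible subspace has dimension at most $m$. If its dimension is $m$, then $B(t)\T$ identifies $W(t)$ with $\R^m$, so $\omega(W)=0$.

\subsection{The design and its optimality}
\begin{lemma}\label{lem:Hh}
Assume (A1). Let $W$ be admissible and $r:=m-\dim W+\omega(W)$. There are a smooth periodic $m\times r$ matrix $H$ and a smooth $\R^r$-valued function $h$ near $\eta_\star$ such that
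\[
 \im H(t)=\big(B(t)\T W(t)\big)^\perp,\qquad Dh(x_\star(t))\,g(x_\star(t))=H(t)\T .
\]
\end{lemma}
\seeproof{pf:Hh}

Let $\Pi(t)$ be the orthogonal projector onto $W(t)$, and put $e:=h(x)-z$. The proposed design is
\begin{equation}\label{eq:design}
 \sigma=B\T\Pi\,\xp+He,\qquad \dot z=L_Fh+e+(L_Fs)\,H^\dagger H'e,\qquad z_\star=h(x_\star),
\end{equation}
where $B$, $\Pi$, $H$ and the derivative $H'$ are evaluated at $s=s(x)$.

The multipliers are called \emph{nonresonant} if none of them is a product of two or more multipliers, with repetitions allowed.

\begin{theorem}\label{th:formula}
Assume (A1). The least order of a sliding realization of $k$ is
\begin{equation}\label{eq:rho}
 \rho(K)=\min\big\{m-\dim W+\omega(W):\ W\text{ admissible}\big\}.
\end{equation}
For every admissible $W$, the design \eqref{eq:design} is a sliding realization. If the multipliers are nonresonant, it can be made exact by adding a smooth term of order $O(\|\xp\|^2)$ to $\sigma$.
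\end{theorem}
\seeproof{pf:formula}

\begin{remark}
The choice $W=\{0\}$ gives an integral sliding mode, so $\rho(K)\le m$. At the other extreme, a static realization exists if and only if some admissible subspace has dimension $m$. The sufficiency of this condition is in substance due to \cite{SSFGF}. The construction there also uses a real $T$-periodic Floquet--Lyapunov factorization, which \eqref{eq:design} does not need.
\end{remark}

\subsection{Reaching the sliding manifold}
Every realization gives a robust controller through the standard unit-vector law \cite{Utkin}.

\begin{proposition}\label{prop:reach}
Given a sliding realization, let
\[
 u=k(x)-\mu\,(\sigma_xg)^{-1}\frac{\sigma}{\|\sigma\|},\qquad \mu>\Delta_M\max_{\hat\eta}\|\sigma_xg\| .
\]
There are $c,\lambda,\delta_0>0$, independent of $\Delta$, with the following property. Every Filippov solution starting at distance $\delta\le\delta_0$ from $\hat\eta$ lies in $\Sigma$ for $t\ge c\delta$, and its distance from $\hat\eta$ is at most $c\delta\exp(-\lambda t)$ for all $t\ge0$.
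\end{proposition}
\seeproof{pf:reach}

\section{The Number of Integrators for Generic Gains}\label{sec:generic}
\subsection{Preliminaries: Perturbations that preserve optimality}
Let $Q\succ0$ and $\Gamma\succ0$ be smooth periodic weights. Under (A2), the Riccati equation
\begin{equation}\label{eq:ric}
 \dot R+A\T R+RA+Q-RB\Gamma^{-1}B\T R=0
\end{equation}
has a unique periodic solution $R\succ0$, and $K=-\Gamma^{-1}B\T R$ is stabilizing \cite{BCN}. We call such a $K$ an \emph{LQR gain}.

To treat LQR gains and arbitrary stabilizing gains together, we fix $\Gamma$ and use only the perturbations
\begin{equation}\label{eq:KX}
 K_X:=K+\Gamma^{-1}B\T X,\qquad X=X\T\text{ smooth and periodic}.
\end{equation}
Let $M(X)$ be the monodromy matrix of $A+BK_X$, and put $\tilde B:=\Psi^{-1}B$.

\begin{lemma}\label{lem:poly}
Assume (A2). For every nonzero polynomial $p$ on $\R^{N\times N}$, there are arbitrarily small $X$ as in \eqref{eq:KX} with $p(M(X))\ne0$.
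\end{lemma}
\seeproof{pf:poly}

\begin{lemma}\label{lem:repair}
Assume (A1). Let $W$ be invariant with $\dim W<m$, and suppose $B(0)\T$ is injective on $W$. Then there are arbitrarily small $X$ as in \eqref{eq:KX} such that $W$ is invariant and admissible for $K_X$.
\end{lemma}
\seeproof{pf:repair}

\subsection{Main result: A bound independent of the number of inputs}
\begin{definition}
A stabilizing gain is \emph{regular} if its multipliers are simple and nonresonant, and \emph{every} invariant subspace of dimension less than $m$ is admissible.
\end{definition}

Put $\rho_\star:=1$ if $n$ is even or $m$ is odd, and $\rho_\star:=2$ otherwise.

\begin{theorem}\label{th:generic}
Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] The regular gains are open and dense among the stabilizing gains. For each fixed $\Gamma$, the weights $Q$ with a regular LQR gain are open and dense among the smooth periodic positive definite weights.
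\item[(b)] Let $K$ be regular. If $m$ is odd or some multiplier is positive, then $\rho(K)\le1$. Otherwise $\rho(K)\in\{0,2\}$. In particular, every nominal feedback with gain $K$ has an exact sliding realization of order at most $\rho_\star$.
\end{enumerate}
\end{theorem}
\seeproof{pf:generic}

\begin{remark}
For a regular gain, no search among subspaces is needed to obtain order one. Take any $m-1$ multipliers that are closed under conjugation and have a positive product, and let $W$ be their invariant subspace. Then \eqref{eq:design} has one integrator, and the transverse multipliers of the sliding motion are the remaining $n-m$. In particular, the $m-1$ slowest modes can be removed whenever they form such a set.
\end{remark}

\section{Sharpness of the Bounds}\label{sec:sharp}
Abdelgalil and Georgiou \cite{AG} used Ballantine's factorization \cite{Ball} to assign the transition matrix of a controllable time-invariant system by feedback. Liu, Zhang and Tsiotras \cite{LZT} treated time-varying systems by concatenating five Riccati arcs. The next lemma builds on their construction. It adds that, at the cost of scalar factors, the feedback can be a periodic LQR gain with smooth positive definite weights.

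\begin{lemma}\label{lem:interp}
Assume (A2). Given $0=t_0<t_1<\dots<t_\ell=T$ and $L_1,\dots,L_\ell\in GL^+_N$, there are an LQR gain and numbers $c_j>0$ such that $\Psi(t_j)=c_jL_j$ for $j=1,\dots,\ell$.
\end{lemma}
\seeproof{pf:interp}

\begin{theorem}\label{th:sharp}
Assume (A1), (A2) and $m\le n-2$.
\begin{enumerate}
\item[(a)] We have $\rho(K)=\rho_\star$ on a nonempty open set of stabilizing gains, which contains LQR gains.
\item[(b)] There is an LQR gain with $\rho(K)=m$.
\end{enumerate}
\end{theorem}
\seeproof{pf:sharp}

Thus, for each such plant, the bound $\rho_\star$ in Theorem~\ref{th:generic} cannot be lowered, and when $m>\rho_\star$ it does not extend to all gains. A mechanical system with $n_q\ge2$ degrees of freedom has $n=2n_q$ and $m\le n_q\le n-2$. This gives the following statement.

\begin{corollary}
Consider a mechanical system with at least two degrees of freedom that satisfies (A2). At most one integrator is needed on an open and dense set of stabilizing gains, exactly one on a nonempty open set, and $m$ for some LQR gain.
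\end{corollary}

\begin{remark}
This covers the cart-pendulum in \cite{SSFGF}. After rescaling the third coordinate, its transverse linearization is $\ddot y=u$, $\dot w=b(t)u$, with $b$ analytic, periodic and nonconstant, so (A2) holds. There are therefore periodic LQR weights for which no static realization exists, even after any sufficiently small change of the gain.
\end{remark}

\section{Case Study: Three Actuated Oscillators}\label{sec:case}
Let $\ddot q=-q+u+\Delta$ with $q\in\R^3$, and let $q_\star=(\cos t,0,0)$. With $\mathcal E:=(q_1^2+\dot q_1^2-1)/2$, take $\xp=(\mathcal E,q_2,\dot q_2,q_3,\dot q_3)$ and
\[
 k=\big(-\dot q_1\mathcal E,\ \ -\tfrac12\dot q_2,\ \ -\tfrac32\dot q_3+\varepsilon q_2\big).
\]
For every $\varepsilon$, the multipliers are $\exp(-\pi)$, $\exp\big(\frac\pi2(-1\pm i\sqrt{15})\big)$ and $\exp\big(\frac\pi2(-3\pm i\sqrt7)\big)$. The first input enters $\dot{\mathcal E}$ with the coefficient $\dot q_1$. Hence $\rank B(0)=2$, and $\rho\ge1$.

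\paragraph{Decoupled feedback.}
For $\varepsilon=0$, the minimal nonzero invariant subspaces are the $\mathcal E$-axis and the coordinate planes of the other two oscillators. The map $B(0)\T$ vanishes on the axis and has rank one on each plane. Only $W=\{0\}$ is admissible, so three integrators are required.

\paragraph{Coupled feedback.}
For $\varepsilon\ne0$, take
\[
 \dot z=-q_1-\dot q_1\mathcal E,\qquad
 \sigma=\big(\dot q_1-z,\ \ \dot q_2+\tfrac12q_2+q_3/\varepsilon,\ \ \dot q_3-\varepsilon q_2\big).
\]
With $v:=u+\Delta-k$, differentiation gives
\[
 \dot\sigma_1=v_1,\qquad \dot\sigma_2=\sigma_3/\varepsilon+v_2,\qquad
 \dot\sigma_3=-\varepsilon\sigma_2-\tfrac32\sigma_3+v_3 .
\]
This is an exact realization of order one, so $\rho=1$. On the sliding manifold $\dot q_3=\varepsilon q_2$: the third oscillator serves as the integrator of the second. The coefficient $1/\varepsilon$ shows that a design of least order can be poorly conditioned near an exceptional gain.

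\section{Concluding Remarks and Future Directions}
Under (A1), the static and the integral sliding manifolds are the two ends of the family \eqref{eq:design}, and this family always contains a design of least order. Under (A2) as well, the least order is generically at most two, and at most one for mechanical systems. The results are local. As in \cite{SSFGF}, the designs with $W\ne\{0\}$ have a reaching phase, which integral sliding modes avoid. Two questions are left open.

\emph{Conditioning:} How many integrators are needed if $\|(\sigma_xg)^{-1}\sigma_x\|$ must stay below a given bound?

\emph{Constant weights:} Our arguments use time-varying LQR weights. For which plants is the gain regular for generic constant weights?

\appendix
\section{Proofs of the Statements}\label{app}
Throughout, $g_\star(t):=g(x_\star(t))$.

\subsection{Proof of Lemma~\ref{lem:Hh}}\label{pf:Hh}
The bundle $U(t):=B(t)\T W(t)$ is isomorphic to $W(t)$. Since $U\oplus U^\perp=\R^m$, the bundle $U^\perp$ is orientable exactly when $\omega(W)=0$. In that case, let $H$ be a smooth periodic basis of $U^\perp$. Otherwise, the direct sum of $U^\perp$ and the M\"obius line bundle has a smooth periodic basis of $r$ vectors. Let the columns of $H$ be their components in $U^\perp$.

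By (A1), the vector $\nu:=(I-g_\star g_\star^\dagger)\dot x_\star$ is not identically zero. It satisfies $\nu\T g_\star=0$ and $\nu\T\dot x_\star=\|\nu\|^2$. We can therefore choose $c\in\R^r$ so that $Z:=H\T g_\star^\dagger+c\nu\T$ has $\int_0^TZ\dot x_\star\,dt=0$. Then
\[
 h(x):=\int_0^sZ(t)\dot x_\star(t)\,dt+Z(s)\big(x-x_\star(s)\big),\qquad s=s(x),
\]
is well defined and smooth. On the orbit, $Dh=Z$ and $Zg_\star=H\T$. \qed

\subsection{Proof of Theorem~\ref{th:formula}}\label{pf:formula}
\emph{Lower bound.} Take a realization of order $r$. Let $S(t)$ and $H(t)$ be the values of $\sigma_x$ and $\sigma_z$ along $\hat\eta$. By (i), $S$ has rank $m$. The tangent space of $\Sigma$ is $\ker[S,H]$, and its projection onto the $x$-space is
\[
 V(t)=\{\xi:\ S(t)\xi\in\im H(t)\},\qquad V(t)^\perp=S(t)\T\ker H(t)\T .
\]
The linearized sliding flow maps these tangent spaces onto one another. By (ii), the $x$-component of each of its solutions obeys $\dot\xi=DF(x_\star(t))\xi$. With $C(t):=D\xp(x_\star(t))$, it follows that $C(t)V(t)=\Psi(t)C(0)V(0)$. Hence $W(t):=(C(t)V(t))^\perp$ equals $\Psi(t)\iT W(0)$. By periodicity, $W:=W(0)$ is invariant.

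The space $V(t)$ contains $\dot x_\star(t)$, which spans $\ker C(t)$. Therefore
\begin{equation}\label{eq:iso}
 C(t)\T W(t)=V(t)^\perp=S(t)\T\ker H(t)\T .
\end{equation}
Both $C\T$ and $S\T$ are injective. For $0\ne w\in W(t)$ we thus have $C\T w=S\T\lambda$ with $\lambda\ne0$, and $B\T w=(Sg_\star)\T\lambda\ne0$. So $W$ is admissible.

By \eqref{eq:iso}, the bundles $W(t)$ and $\ker H(t)\T$ are isomorphic. In particular, $r\ge\rank H(t)=m-\dim W$. If equality holds, then $H$ is a periodic basis of $\im H$. Its complement $\ker H\T$ is then orientable, so $\omega(W)=0$. In all cases $r\ge m-\dim W+\omega(W)$.

\emph{The design \eqref{eq:design}.} On $\hat\eta$ we have $\xp=0$ and $e=0$, so
\[
 \sigma_xg=B\T\Pi B+HH\T .
\]
The two terms are positive semidefinite with ranges $U$ and $U^\perp$. Their sum is positive definite, which gives (i). The two terms of $\sigma$ also lie in $U$ and $U^\perp$. By admissibility,
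\[
 \Sigma=\{\Pi\xp=0,\ He=0\}.
\]

Let $\hat F:=(F,a)$, so that $k-\hat k=(\sigma_xg)^{-1}L_{\hat F}\sigma$. Since $H$ has constant rank, $H^\dagger$ is smooth, and each $e\in\ker H(s)$ extends locally to a smooth section of $\ker H$. Differentiating $He=0$ for this section shows that $H'e\in\im H$. From $L_{\hat F}e=-e-(L_Fs)H^\dagger H'e$ we obtain
\begin{equation}\label{eq:He}
 L_{\hat F}(He)=-He+(L_Fs)(I-HH^\dagger)H'e=0\qquad\text{on }\Sigma .
\end{equation}
For the other term,
\[
 L_F(B\T\Pi\xp)=\big[(B\T\Pi)'+B\T\Pi A^{cl}\big]\xp+O(\|\xp\|^2).
\]
The linear part vanishes on $W(s)^\perp$, because $B\T\Pi y\equiv0$ along every solution $y(t)\in\Psi(t)W^\perp=W(t)^\perp$. Hence $k-\hat k=O(\|\xp\|^2)$ on $\Sigma$, which gives (ii).

The transverse linearization of the sliding motion is consequently
\[
 \dot y=A^{cl}y,\quad y\in W(t)^\perp,\qquad\qquad \dot e=-e-H^\dagger H'e,\quad e\in\ker H(t).
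\]
The first system is exponentially stable. In the second, $e\T H^\dagger=0$, so $\frac{d}{dt}\|e\|^2=-2\|e\|^2$. This gives (iii). The second system is absent when $\omega(W)=0$.

\emph{Exactness.} Sternberg's theorem \cite{Stern} states that a smooth local diffeomorphism is smoothly conjugate to its linear part at a fixed point if its eigenvalues there are nonresonant and lie in the open unit disc. The conjugacy can be taken tangent to the identity. Apply this to the Poincar\'e map of $F$ on $\{s=0\}$, whose linear part is $M$. The $M$-invariant subspace $W^\perp$ gives an invariant manifold of that map (a nonresonant invariant manifold, cf.\ \cite{CFL}).

Its flow-out is a smooth, locally $F$-invariant manifold containing $\eta_\star$, whose section at $s$ is tangent to $W(s)^\perp$. It is thus a graph $\Pi\xp=\phi(s,(I-\Pi)\xp)$, where $\phi(s,\cdot)$ takes values in $W(s)$ and $\phi=O(\|\xp\|^2)$. Replace $\Pi\xp$ by $\Pi\xp-\phi$ in \eqref{eq:design}. The linearizations do not change. The new $\Sigma$ is defined by the graph equation and $He=0$. By invariance of the graph and \eqref{eq:He}, the field $\hat F$ is tangent to it. Hence $\hat k=k$ on $\Sigma$. \qed

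\subsection{Proof of Proposition~\ref{prop:reach}}\label{pf:reach}
Off $\Sigma$ we have $\dot\sigma=\sigma_xg\,(k-\hat k+\Delta)-\mu\sigma/\|\sigma\|$. Since $k-\hat k$ vanishes on $\hat\eta$, there are $\kappa>0$ and a compact tube about $\hat\eta$ in which $\frac{d}{dt}\|\sigma\|\le-\kappa$ whenever $\sigma\ne0$. Velocities in the tube are bounded uniformly in $\Delta$.

Initially $\|\sigma\|=O(\delta)$. For small $\delta$, the solution therefore reaches $\Sigma$ in time $O(\delta)$, while staying within $O(\delta)$ of $\hat\eta$. It cannot leave $\Sigma$ inside the tube. From then on, $\dot\sigma=0$ forces $u+\Delta=\hat k$ almost everywhere. By (iii), the solution stays in the tube and satisfies the stated estimate. \qed

\subsection{Proof of Lemma~\ref{lem:poly}}\label{pf:poly}
Put $\tilde G:=\tilde B\Gamma^{-1}\tilde B\T$ and $\tilde X:=\Psi\T X\Psi$. Then $M(X)=M\Theta(T)$, where $\dot\Theta=\tilde G\tilde X\Theta$ and $\Theta(0)=I$. Feedback preserves (A2), so there are $0<t_1<\dots<t_\ell<T$ with $\sum_j\im\tilde B(t_j)=\R^N$.

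Consider a pulse $\tilde X=\beta(t)X_0$, where $X_0$ is symmetric and $\beta\ge0$ is smooth with integral one. As its support shrinks to $t_j$, its transition matrix tends to $\exp(\tilde G(t_j)X_0)$. Let $\mathcal H_j$ be the closed subgroup of $GL_N^+$ generated by these exponentials. Using finite trains of pulses with disjoint supports, we see that the closure of the set of all $M(X)$ contains $M\mathcal H_\ell\cdots\mathcal H_1$.

The Lie algebra of $\mathcal H_j$ contains every matrix with range in $\im\tilde B(t_j)$. Indeed, a change of basis acts on $\tilde G(t_j)$ and $X_0$ by congruence, so we may assume $\tilde G(t_j)=\diag(I,0)$. The generators are then
\[
 \begin{bmatrix}X_{11}&X_{12}\\0&0\end{bmatrix},\qquad X_{11}\text{ symmetric},\quad X_{12}\text{ arbitrary},
\]
and commutators of symmetric matrices span the skew-symmetric ones.

These Lie algebras together span $\R^{N\times N}$. The product map is therefore a submersion at the identity, and $M\mathcal H_\ell\cdots\mathcal H_1$ has interior points. So $p(M(X))\ne0$ for some $X$. The function $\theta\mapsto p(M(\theta X))$ is real analytic on $\R$ and not identically zero. It is thus nonzero for all small $\theta\ne0$. \qed

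\subsection{Proof of Lemma~\ref{lem:repair}}\label{pf:repair}
We may assume $d:=\dim W\ge1$.

\emph{Step 1: For almost every $P_1\in\R^{N\times d}$, the matrix $\tilde B(t)\T P_1$ has rank $d$ for all $t$.} If the rank drops at $t$, then some column of $P_1$ is a linear combination of the others plus a vector in $\ker\tilde B(t)\T$. This vector is orthogonal to $j:=\rank B(t)$ independent columns of $\tilde B(t)$. Locally in $t$, the orthogonal complement of those columns has a smooth basis. Such matrices $P_1$ are therefore values of countably many smooth maps. The variables are $t$, the other columns, the coefficients of the combination, and the coordinates of the vector. Their number is
\[
 1+N(d-1)+(d-1)+(N-j)=Nd+d-j .
\]
For $j=m$, this is less than $Nd$. For $j=m-1$, it is at most $Nd$, and $t$ is confined to a null set by (A1). In both cases the image is a null set in $\R^{N\times d}$.

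\emph{Step 2: A closed curve of subspaces.} Let $P_0$ be a basis of $W$. The matrix $\tilde B(t)\T P_0$ has rank $d$ at $t=0$ and, by invariance, at $t=T$. It thus has rank $d$ on $J:=[0,\tau]\cup[T-\tau,T]$ for some small $\tau>0$. Choose a smooth $\chi:[0,T]\to[0,1]$ which vanishes near $0$ and $T$ and equals one on $[\tau,T-\tau]$. For $P_1$ as in Step~1 and close to $P_0$, put
\[
 P(t):=\Psi(t)\iT\big(P_0+\chi(t)(P_1-P_0)\big).
\]
Then $B\T P$ has rank $d$ on all of $[0,T]$, and $\im P(0)=\im P(T)=W$. Moreover,
\[
 \dot P=-(A^{cl})\T P+E,\qquad E:=\dot\chi\,\Psi\iT(P_1-P_0).
\]

\emph{Step 3: Realizing the curve by feedback.} Let $Y:=B\Gamma^{-1}B\T P$, so that $Y\T P\succ0$. Define
\[
 \Lambda:=(Y\T P)^{-1}Y\T E,\qquad E_1:=P\Lambda-E,\qquad X:=E_1Y^\dagger+(E_1Y^\dagger)\T .
\]
Since $Y\T E_1=0$, we have $XY=E_1$. Hence
\[
 \dot P=-(A+BK_X)\T P+P\Lambda .
\]
The adjoint flow of $A+BK_X$ thus carries $W$ to $\im P(t)$. By Step~2, $W$ is invariant and admissible for $K_X$.

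The symmetric matrix $X$ vanishes wherever $\dot\chi$ does, so it extends smoothly and periodically. On $J$, the matrices $Y\T P$ and $Y\T Y$ stay uniformly nonsingular as $P_1\to P_0$. Therefore $X\to0$ together with all its derivatives. \qed

\subsection{Proof of Theorem~\ref{th:generic}}\label{pf:generic}
\emph{(a) Openness.} Near a stabilizing gain, the moduli of the multipliers stay in a compact subset of $(0,1)$. Only products of at most $j_0$ multipliers can then be resonant, for some $j_0$. A matrix with simple eigenvalues has finitely many real invariant subspaces. Their number is locally constant and they vary continuously. Admissibility is a full rank condition on $[0,T]$, so regularity is an open property.

\emph{Density.} Fix a stabilizing $K$ and the corresponding $j_0$. Let $\mathcal O$ be the set of $L\in\R^{N\times N}$ such that:
\begin{itemize}
\item the eigenvalues of $L$ are simple and have no resonance with at most $j_0$ factors;
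\item $B(0)\T$ is injective on every real $L\T$-invariant subspace of dimension less than $m$.
\end{itemize}
The set $\mathcal O$ is dense. Indeed, a small perturbation makes the eigenvalues simple and nonzero. Multiplication by a suitable scalar close to one removes the resonances. A generic conjugation close to the identity then makes each of the finitely many subspaces meet $\ker B(0)\T$ trivially, because $\rank B(0)\ge m-1$.

By the Tarski--Seidenberg theorem, $\mathcal O$ is semialgebraic. Its complement has no interior, and so lies in the zero set of a nonzero polynomial. Lemma~\ref{lem:poly} gives an arbitrarily small $X$ with $M(X)\in\mathcal O$.

Now apply Lemma~\ref{lem:repair} to each invariant subspace of dimension less than $m$ in turn. Take each perturbation so small that the monodromy matrix stays in $\mathcal O$, and the continuations of the subspaces already treated stay admissible. After finitely many steps we have a regular gain $K_X$, with $X$ arbitrarily small.

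\emph{LQR gains.} If $K=-\Gamma^{-1}B\T R$, then $K_X=-\Gamma^{-1}B\T(R-X)$. Define $Q_X$ by requiring $R-X$ to solve \eqref{eq:ric}. Then $Q_X\to Q$ as $X\to0$. For small $X$, both $Q_X$ and $R-X$ are positive definite, so $K_X$ is the LQR gain of $(Q_X,\Gamma)$. This proves density in $Q$. Openness holds because $R$ depends continuously on $Q$. This follows from the implicit function theorem, since the derivative of \eqref{eq:ric} in $R$ is the invertible periodic Lyapunov operator of $A^{cl}$.

\emph{(b)} Since $\det M>0$, the number of negative multipliers is even. The multipliers that are not positive can thus be grouped into conjugate pairs and pairs of negative numbers. By selecting pairs first and positive multipliers afterwards, we find an invariant $W$ with $\omega(W)=0$ in every even dimension up to $N$. If some multiplier is positive, we find one in every dimension.

If $m$ is odd or some multiplier is positive, take $\dim W=m-1$. Regularity and \eqref{eq:rho} give $\rho(K)\le1$. Otherwise take $\dim W=m-2$, which gives $\rho(K)\le2$. In this case $\rho(K)\ne1$. Indeed, the value one would require $\dim W=m-1$ and $\omega(W)=0$, and a real matrix of odd size with positive determinant has a positive eigenvalue. The same fact shows that $M$ has a positive eigenvalue when $n$ is even. Hence $\rho(K)\le\rho_\star$. Exactness follows from Theorem~\ref{th:formula}. \qed

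\subsection{Proof of Lemma~\ref{lem:interp}}\label{pf:interp}
Let $\Psi_0$ be the transition matrix of $A$, and put $\bar B:=\Psi_0^{-1}B$. We seek a scalar $\gamma>0$ and a matrix $\Omega\succ0$ on $[0,T]$ such that $\gamma$ and $\Psi_0\Omega\Psi_0\T$ extend smoothly and periodically, and
\begin{equation}\label{eq:ineq}
 \Xi:=\dot\Omega+\gamma\bar B\bar B\T\succ0 .
\end{equation}
Then $R:=(\Psi_0\Omega\Psi_0\T)^{-1}$ solves \eqref{eq:ric} with the periodic weights $\Gamma=I/\gamma$ and $Q=\Psi_0\iT\Omega^{-1}\Xi\,\Omega^{-1}\Psi_0^{-1}$. For the resulting gain, $\Theta:=\Psi_0^{-1}\Psi$ obeys
\begin{equation}\label{eq:Theta}
 \dot\Theta=-\gamma\bar B\bar B\T\Omega^{-1}\Theta .
\end{equation}
This equation does not change if $\gamma$ and $\Omega$ are multiplied by the same positive function. We first construct a pair with $\gamma\ge0$ and $\Xi\succeq0$.

\emph{Step 1: Arcs.} On an interval $[\alpha,\beta]$, let $\gamma$ be a smooth bump which is positive exactly on $(\alpha,\beta)$. By (A2), $G:=\int_\alpha^\beta\gamma\bar B\bar B\T\,dt\succ0$. For $S\succ G^{-1}$, put
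\[
 \Omega(t):=(S-G^{-1})^{-1}+\int_t^\beta\gamma\bar B\bar B\T\,d\tau .
\]
Then $\Xi=0$, so $\Omega$ itself solves \eqref{eq:Theta}. Therefore
\[
 \Theta(\alpha)\Theta(\beta)^{-1}=\Omega(\alpha)\Omega(\beta)^{-1}=GS .
\]

\emph{Step 2: Assigning the transition matrices.} Let $\mathcal P$ be the set of symmetric positive definite matrices. Ballantine's theorem \cite{Ball} states that every element of $GL^+_N$ is a product of five elements of $\mathcal P$. Since $L\mathcal P=\mathcal PL\iT$ for invertible $L$, fixed factors can be moved to the end of a product. Hence, for any $G_1,\dots,G_5\in\mathcal P$, the map
\[
 \mathcal P^5\to GL_N^+,\qquad (S_1,\dots,S_5)\mapsto G_1S_1\cdots G_5S_5,
\]
is onto (cf.\ \cite{LZT}). By Sard's theorem, it is a submersion at some point. With ten factors, every element of $GL^+_N$ is therefore attained at a point where the product map is a submersion. Multiplying the $S_i$ by large scalars preserves the submersion property, ensures $S_i\succ G_i^{-1}$, and only rescales the product.

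Place ten disjoint arcs in each interval $(t_{j-1},t_j)$, and put $\gamma=0$ between arcs. We can then choose the $10\ell$ matrices $S$ so that each $\Psi(t_j)$ is a positive multiple of $L_j$, and so that the map from these matrices to $(\Theta(t_1),\dots,\Theta(t_\ell))$ is a submersion there. After all these arcs, add a last one in $(t_{\ell-1},T)$ with $S=(1+1/\varepsilon)G^{-1}$, $\varepsilon>0$. It changes $\Theta(T)$ by a positive scalar only. On it, $\Omega$ passes from $(1+\varepsilon)G$ to $\varepsilon G$.

\emph{Step 3: Joining the arcs.} Put $\Omega=I$ near $0$ and $\Omega=(\Psi_0(T)\T\Psi_0(T))^{-1}$ near $T$. This makes $\Psi_0\Omega\Psi_0\T$ match smoothly across the period. Multiply $(\gamma,\Omega)$ on each arc in succession by a constant so large that the initial value of $\Omega$ exceeds its preceding value in the positive definite order. For the last arc, the constant can be chosen independently of $\varepsilon$. Then choose $\varepsilon$ so small that the final value on that arc is below $\Omega(T)$.

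On each gap, join the two values of $\Omega$ by a convex combination with a smooth nondecreasing weight, constant near the ends. Now $\Xi\succeq0$ everywhere, and $\Xi\succ0$ on some compact interval $J_0$ of positive length.

\emph{Step 4: Strict inequalities.} Choose a smooth periodic $\varphi$ with $\dot\varphi>0$ on $[0,T]\setminus J_0$. Multiplying $(\gamma,\Omega)$ by $\exp(\theta\varphi)$ replaces $\Xi$ by $\exp(\theta\varphi)(\Xi+\theta\dot\varphi\,\Omega)$. This is positive definite everywhere for small $\theta>0$.

Finally, replace $\gamma$ by $\gamma+\delta$. Regard $\delta$ and the $10\ell$ matrices $S$ as parameters, with all scalar choices fixed. The matrices $\Theta(t_j)$ depend smoothly on these parameters. By Step~2 and the implicit function theorem, for small $\delta>0$ a small change of the matrices $S$ restores the values of all $\Theta(t_j)$. The strict inequalities $\Omega\succ0$ and \eqref{eq:ineq} persist. \qed

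\subsection{Proof of Theorem~\ref{th:sharp}}\label{pf:sharp}
In both parts we apply Lemma~\ref{lem:interp} with a matrix $L_\ell$ whose eigenvalues are simple, and nonreal if $N$ is even. The invariant subspaces are then the finitely many real invariant subspaces of $L_\ell\T$, whatever the other $L_j$ are.

\emph{(a)} Take $\ell=3$, with $\rank B(t_1)=\rank B(t_2)=m$. Choose $Y\in\R^{N\times m}$ of rank $m$ such that $\det(Y\T P)\ne0$ for a basis $P$ of each $m$-dimensional invariant subspace. Since $m<N$, the group $GL^+_N$ acts transitively on the $N\times m$ matrices of rank $m$. We may thus require
\[
 L_1^{-1}B(t_1)=Y,\qquad L_2^{-1}B(t_2)=Y\diag(-1,1,\dots,1).
\]
For each such $P$, the function $\det\big(B(t)\T\Psi(t)\iT P\big)$ has opposite signs at $t_1$ and $t_2$, and so it vanishes in between. The sign changes persist for all nearby gains. For these gains no $m$-dimensional subspace is admissible, and $\rho\ge1$.

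If $m$ is even and $n$ is odd, nearby gains have no real multiplier, and hence no invariant subspace of the odd dimension $m-1$. Then $\rho\ge2$. In all cases $\rho\ge\rho_\star$ near an LQR gain. By Theorem~\ref{th:generic}, the regular gains in this neighbourhood form a nonempty open set, include LQR gains, and satisfy $\rho=\rho_\star$.

\emph{(b)} Let $W_1,\dots,W_{\ell-1}$ be the minimal nonzero invariant subspaces, and pick $0\ne w_j\in W_j$. Since $m<N$, there are $L_j\in GL^+_N$ with $B(t_j)\T L_j\iT w_j=0$. For the gain given by Lemma~\ref{lem:interp}, no subspace containing some $w_j$ is admissible. Every nonzero invariant subspace contains some $W_j$. Hence only $\{0\}$ is admissible, and $\rho(K)=m$ by \eqref{eq:rho}. \qed

\end{document}
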